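# Small-size Composable Core-sets beyond One Half: Diversity Maximization with a Shared Seed

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The diversity maximization problem asks for $k$ input points with the largest sum of pairwise distances. When the input is split at random among $m$ machines, Epasto, Mirrokni and Zadimoghaddam obtain an approximation factor approaching $1/2$ while each machine reports only about $k/m$ points. We show that $k/m$ points per machine suffice for a factor of $1-\varepsilon$ in every metric, under three conditions: the input comes from a known metric space with $u$ points, the machines share a random seed, and $k/m\ge \mathrm{poly}(1/\varepsilon)\log^4u$. The machines run in time quasi-polynomial in $u$, and the union of their outputs is the solution.

The exponent 4 is optimal. For small fixed $\varepsilon$, $m\ge2$, $k\le\sqrt u$ and $k/m\ge\log^3u$, we show that the best worst-case core-set size is $\Theta(k/m)\cdot\exp(\Theta(m\log^4u/k))$. The seed is also necessary. Without it, once $m$, $k/\log u$ and $u/k$ are large, a factor of $1/2+\varepsilon$ requires size $\Omega(\varepsilon(k/m)(u/k)^{1-\varepsilon})$. All our lower bounds are unconditional.

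## 1 INTRODUCTION

Selecting a few mutually dissimilar items from a large collection is a basic task in search, recommendation and data summarization. A standard formulation, called *max-sum dispersion* or *remote-clique*, asks for $k$ points of a metric space with the largest sum of pairwise distances. On one machine a factor of $1/2$ is attainable in polynomial time [15], and this is optimal under the Planted Clique Conjecture [5]. A factor of $1-\varepsilon$ is attainable in quasi-polynomial time [2], and in polynomial time for distances of negative type [10].

For distributed data the usual tool is a *composable core-set* [17]: each of $m$ machines reports a subset of its points, and a solution is chosen from the union. Under a random partition of the data [22], Abbasi Zadeh et al. [1] obtained a factor of $8/25$ with at least $k$ points per machine. Epasto, Mirrokni and Zadimoghaddam [13] reduced the size to $k/m+2$, essentially the least that yields $k$ points in total. Their factor tends to $1/2$ as $m$ and $k/m$ grow. Core-sets with factor $1-\varepsilon$ are known in doubling metrics, with size at least $k$ and exponential in the dimension [8].

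We ask whether $1/2$ is a limit of the distributed model or only of polynomial time. The difficulty is one of agreement. The input may contain many near-optimal solutions whose mixtures are poor. A machine sees only a $1/m$ fraction of each, and it has room to report its share of only one. To do well, the machines must choose the same solution from disjoint data, without communicating.

### 1.1 Preliminaries

Let $(X,dist)$ be a metric space with $u\ge3$ points, known to every machine. For example, $X$ may be the set of all $b$-bit records under any given metric, in which case $u=2^b$. The input is an unknown set $N\subseteq X$ with $|N|\ge k\ge2$. There are $m\le k$ machines, and we call $d=k/m$ the *load*. Logarithms are natural unless a base is shown, and $z_+=\max\{z,0\}$.

**Diversity Maximization.** Let $Div(S)$ be the sum of $dist(x,y)$ over the unordered pairs in $S$. Let $\mathrm{OPT}(U)$ be the maximum of $Div(S)$ over $S\subseteq U$ with $|S|\le k$.

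**Randomized Composable Core-sets.** Each point of $N$ goes independently to a uniformly random machine, and $T_i$ is the set received by machine $i$.

**Definition 1.** *A core-set algorithm of size $k'$ lets machine $i$ return a set $S_i\subseteq T_i$ with $|S_i|\le k'$. This set may depend on $X,k,m,i,T_i$ and private coins. In a* seeded *algorithm it may also depend on a random string that is common to all machines and independent of the input and the partition. Otherwise the algorithm is* seedless. *The algorithm is $\alpha$-approximate on $X$ if, for every input $N$,*
$$\mathbb E[\mathrm{OPT}(S_1\cup\dots\cup S_m)]\ge\alpha\cdot\mathrm{OPT}(N).$$

The definition in [13] is seedless, so the seed is an extension of that model.

**Chernoff Bounds.** Let $Y$ be a sum of independent $[0,1]$ variables with $\mathbb EY\le M$. For $0<\delta\le1$ and $B\ge6M$,
$$\Pr[|Y-\mathbb EY|\ge\delta M]\le2e^{-\delta^2M/3},\qquad \Pr[Y\ge B]\le2^{-B}.\tag{1}$$

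### 1.2 Our Contributions

**A factor of $1-\varepsilon$ at the minimum size.** For every $X$ we give a seeded $(1-\varepsilon)$-approximate core-set of size at most $d\exp(C\log^4u/d)$, where $C=\mathrm{poly}(1/\varepsilon)$ (Theorem 2). If $d\ge2C\log^4u$, the size is $\lfloor k/m\rfloor$ and no post-processing is needed. For $b$-bit records, a load polynomial in $b$ and $1/\varepsilon$ is therefore enough, whatever the metric. To our knowledge, no earlier core-set, even of size $\mathrm{poly}(k)$, beats $1/2$ by a constant in general metrics when $m$ is large.

Our machines take time quasi-polynomial in $u$. At size $\lfloor k/m\rfloor$ their outputs form a solution, so polynomial time would contradict the Planted Clique Conjecture [5].

**A matching lower bound.** For $m\ge2$, $k\le\sqrt u$, $d\ge\log^3u$ and a small absolute constant $\varepsilon_0$, a factor of $1-\varepsilon_0$ requires size $\Omega(d)\exp(\Omega(\log^4u/d))$ on some space (Theorem 6). The optimal size is thus polynomial in $u$ at load $\log^3u$, and it falls to $O(k/m)$ exactly when the load reaches order $\log^4u$. For factors just above $1/2$ we prove a similar bound with $\log^2u$ in place of $\log^4u$ (Theorem 10). We leave the exact exponent for those factors open.

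**The seed is necessary.** When $m$, $k/\log u$ and $u/k$ are large, seedless core-sets need size $\Omega(\varepsilon d(u/k)^{1-\varepsilon})$ to reach $1/2+\varepsilon$, however large the load (Theorem 11). So the factor of [13] is asymptotically optimal in its own model, without any complexity assumption.

**Techniques and their sources.** We describe a solution by a short sample, as in [20, 3], after separating a ball from its outliers, as in [9, 2]. To make the machines choose the same description, we run the exponential mechanism [21] with shared randomness. Bun et al. [6] used this combination for replicable learning in the sense of [16], and our Lemma 3(iii) is a variant of the Poisson matching lemma [19]. What we add is a concave lower bound on the objective whose local optimum fluctuates by only $O(1/\sqrt d)$, regardless of the input size.

The matching lower bound combines regression to the mean with the rigidity of near-maximum cliques in a random graph, which includes an overlap gap in the sense of [14]. The seedless bound uses a fixed-point argument, as do lower bounds for list replicability [11, 12].

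## 2 ALGORITHMS

Each machine first runs Algorithm Ball, which reduces the metric to a bounded kernel. It then runs Algorithm Witness, which optimizes that kernel. Fix $\varepsilon\in(0,1)$ and let $C=C_0\varepsilon^{-16}$ for a sufficiently large absolute constant $C_0$. If $d<C\log^3u$, each machine simply returns all its points. Otherwise set
$$\eta=\frac{\varepsilon}{125},\quad\gamma=\eta^2,\quad s=\lfloor(1-4\eta)d\rfloor,\quad t=\Big\lceil\frac{\log 4u}{2\gamma^2}\Big\rceil,$$
$$\lambda_1=\frac2\eta\log\frac{u^3}\eta,\quad\lambda_2=\frac1\gamma\log\frac{u^t}\gamma,\quad\sigma=\frac{\lambda_2}{\sqrt s},\quad J=\Big\lceil\frac{114\,\sigma e^{16\sigma^2}}\gamma\Big\rceil.$$

**Races.** For a finite set $H$ of candidates, the seed supplies independent exponential variables $E_h$ of mean 1. The *race* with scores $a\in\mathbb R^H$ orders $H$ by increasing $E_he^{-a_h}$. Its first element is the *winner*. We use two races, with independent variables.

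**Balls.** The candidates of the first race are the pairs $(c,R)$ where $c\in X$ and $R\ge0$ is a distance occurring in $X$. There are at most $u^3$ of them. A machine holding $T$ computes
$$out_T(c,R)=\frac{|\{x\in T:dist(x,c)>R\}|}d,\qquad far_T(R)=\min_{c'\in X}\frac{|\{x\in T:dist(x,c')\ge R\}|}d,$$
$$err_T(c,R)=\min\big\{\eta,\ \max\{0,\ out_T(c,R)-2\eta,\ 2\eta-far_T(R)\}\big\}.$$
A pair $(c,R)$ defines the excess $ex(x)=(dist(x,c)-R)_+$ and the kernel
$$K(x,y)=\frac{(dist(x,y)-ex(x)-ex(y))_+}{2R},$$
with $K=0$ if $R=0$. The kernel is symmetric and vanishes on the diagonal. The triangle inequality gives $0\le K\le1$ and
$$dist(x,y)\le2R\,K(x,y)+ex(x)+ex(y),\tag{2}$$
with equality if $x$ or $y$ is within distance $R$ of $c$.

**Witnesses.** Extend $K$ bilinearly to measures on $X$. The candidates of the second race are the *witnesses* $W\in X^t$, each identified with its empirical distribution. Define
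$$F_W(\mu)=K(\mu,W)-\max_{x\in X}\big(K(x,W)-K(x,\mu)\big)_+ .$$
Let $V_W(T)$ be the maximum of $F_W(\mu)$ over measures $\mu$ on $T$ with total mass at most 1 and mass at most $1/s$ on each point. This is the value of a linear program.

**Algorithm 1** Ball

1. Let $(c,R)$ win the race with scores $-\lambda_1\,err_T(c,R)$.
2. Report the points of $T$ farther than $R$ from $c$. If there are more than $3\eta d$, report any $\lfloor3\eta d\rfloor$ of them.

**Algorithm 2** Witness

1. Using the kernel of $(c,R)$, compute $V_W(T)$ for every $W\in X^t$.
2. List the first $J$ witnesses in the race with scores $\lambda_2V_W(T)$, or all witnesses if there are fewer.
3. For each listed $W$, report the set $A_W\subseteq T$ given by Lemma 5(d).

**Theorem 2.** *For every metric space $X$ on $u$ points and all $m\le k$, this seeded algorithm is $(1-\varepsilon)$-approximate and has size at most*
$$\lfloor d\rfloor\cdot\big\lfloor\exp(C\log^4u/d)\big\rfloor .$$
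*If $d\ge2C\log^4u$, the union of the outputs has at most $k$ points and expected diversity at least $(1-\varepsilon)\mathrm{OPT}(N)$. Each machine solves $u^{O(\varepsilon^{-4}\log u)}$ linear programs of size $\mathrm{poly}(u)$.*

If $d<C\log^3u$, the size bound is at least $u$ and there is nothing to prove. For the rest of this section, fix $N$ and assume $d\ge C\log^3u$.

### 2.1 Agreement in a Race

**Lemma 3.** *Let $h^\ast$ win the race with scores $a$, and let $\pi_h=e^{a_h}/\sum_ge^{a_g}$.*

*(i) $\Pr[a_{h^\ast}<\max_ha_h-z]\le|H|e^{-z}$ for all $z\ge0$.*

*(ii) With probability at least $e^{-2\delta}$, $h^\ast$ also wins for every score vector $b$ with $\|b-a\|_\infty\le\delta$.*

*(iii) For fixed $b=a+\zeta$, the expected number of candidates ahead of $h^\ast$ in the race with scores $b$ is at most $\sum_{g,h}\pi_g\pi_h(e^{\zeta_g-\zeta_h}-1)_+$.*

*Proof.* The variables $\tau_h=E_h/\pi_h$ are independent exponentials with rates $\pi_h$. So $h^\ast$ has law $\pi$, which gives (i). The minimum $\tau=\tau_{h^\ast}$ is exponential with mean 1 and independent of $h^\ast$. Given $h^\ast$ and $\tau$, the differences $\tau_g-\tau$ for $g\ne h^\ast$ are independent exponentials with rates $\pi_g$.

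For (ii), it suffices that $\tau_g>e^{2\delta}\tau$ for all $g\neq h^\ast$. This has probability at least $\mathbb E\exp(-(e^{2\delta}-1)\tau)=e^{-2\delta}$.

For (iii), suppose $h^\ast=h$. A candidate $g$ is ahead of $h$ under $b$ only if $\tau_g-\tau\le\tau(e^{\zeta_g-\zeta_h}-1)$. Given $\tau$, this has probability at most $\pi_g\tau(e^{\zeta_g-\zeta_h}-1)_+$. Sum over $g$ and average over $\tau$ and $h$. ∎

### 2.2 Analysis of Algorithm Ball

Define $out_N$, $far_N$ and $err_N$ as above, with $N$ and $k$ in place of $T$ and $d$. From now on $(c,R)$ denotes the winner for the scores $-\lambda_1err_N$. It is independent of the partition. Let $Z=\{x\in N:dist(x,c)>R\}$.

**Lemma 4.** *There is an event $\mathcal E$ of probability at least $1-3\eta$ on which every machine chooses $(c,R)$ and*
$$|Z\cap T_i|\le3\eta d\ \text{ and }\ |T_i|\ge s\ \text{ for all }i,\qquad \mathrm{OPT}(N)\ge\eta k^2R/4 .$$

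*Proof.* Let $R_0$ be the least distance such that $out_N(c_0,R_0)\le2\eta$ for some $c_0$. Then $far_N(R_0)\ge2\eta$, by minimality if $R_0>0$ and because $|N|\ge k$ if $R_0=0$. Hence $err_N(c_0,R_0)=0$. By Lemma 3(i), $err_N(c,R)\le\eta/2$ with probability at least $1-\eta$.

Put $\Delta=\eta/(2\lambda_1)$. For any $A\subseteq N$, (1) gives
$$\big|\min\{1,|A\cap T_i|/d\}-\min\{1,|A|/k\}\big|\le\Delta$$
except with probability $2e^{-\Delta^2d/3}$. (If $|A|>k$, apply (1) to $k$ points of $A$.) The definition of $err_N$ counts at most $2u^3$ sets $A$, including $N$ itself. Since $m\le u$ and $d\ge C\log^3u$, the inequality holds for all these sets and all machines with probability at least $1-\eta$. Capping $out$ and $far$ at 1 does not change $err$, so then $\|err_{T_i}-err_N\|_\infty\le\Delta$ for all $i$.

The event of Lemma 3(ii), with $\delta=\eta/2$, also has probability at least $1-\eta$. Let $\mathcal E$ be the intersection of these three events. On $\mathcal E$ all machines choose $(c,R)$. Moreover $|Z\cap T_i|\le(5\eta/2+\Delta)d\le3\eta d$ and $|T_i|\ge(1-\Delta)d\ge s$.

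For the last claim we may assume $R>0$. On $\mathcal E$, every point has at least $\eta k$ points of $N$ at distance $R$ or more. So we can greedily choose $\lceil\eta k/2\rceil$ disjoint pairs in $N$, each at distance at least $R$. Extend them to a $k$-set $S$. Each chosen pair $\{x,y\}$ satisfies $\sum_{z\in S}(dist(x,z)+dist(y,z))\ge kR$. Summing over the pairs gives $2Div(S)\ge\eta k^2R/2$. ∎

### 2.3 Analysis of Algorithm Witness

Condition on the variables of the first race, which fixes $(c,R)$ and $K$. We do not condition on $\mathcal E$. Let $O$ be an optimal $k$-set, let $\nu$ be uniform on $O$, and put $K^\ast=K(\nu,\nu)$. Let $v_W$ be a median of $V_W(T_1)$. All the sets $T_i$ have the same law.

We use Talagrand's inequality [24] in the following form. Let $f$ be a function of independent variables. Suppose that for every outcome $\omega$ there is a vector $w\ge0$ with $\|w\|_2\le B$ such that $f(\omega')\ge f(\omega)-\sum_{j:\omega_j\ne\omega'_j}w_j$ for all $\omega'$. Then $f$ deviates from its median by $z$ or more with probability at most $4e^{-z^2/(4B^2)}$.

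**Lemma 5.**

*(a) If $\mu$ and $\mu'$ have mass at most 1, then $2K(\mu,\mu')\ge F_W(\mu)+F_W(\mu')$.*

*(b) $\Pr[|V_W(T_i)-v_W|\ge z]\le4e^{-z^2s/16}$.*

*(c) $\max_Wv_W\ge K^\ast-6\gamma$.*

*(d) Given an optimizer for $V_W(T)$, one can find in expected polynomial time a set $A_W\subseteq T$ of size $\min\{s,|T|\}$ with $F_W(\mathbf 1_{A_W}/s)\ge V_W(T)-4\gamma$.*

*Proof.* (a) We have $K(\mu,\mu')\ge K(\mu,W)-\max_x(K(x,W)-K(x,\mu'))_+$. Add the same inequality with $\mu$ and $\mu'$ exchanged.

For the other parts, note that $F_W$ is nondecreasing in $\mu$ and that
$$|F_W(\mu)-F_W(\mu')|\le2\max_x|K(x,\mu)-K(x,\mu')|\le2\|\mu-\mu'\|_1.\tag{3}$$

(b) Let $\mu$ be optimal for $T$. Its restriction to $T'$ is feasible for $T'$, so (3) gives $V_W(T')\ge V_W(T)-2\mu(T\setminus T')$. Since $\|2\mu\|_2^2\le4/s$, Talagrand's inequality applies to the independent indicators of the events $x\in T_i$.

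(c) Draw $t$ independent points from $\nu$. By Hoeffding's inequality and $2ue^{-2t\gamma^2}\le1/2$, some $W$ satisfies $|K(x,W)-K(x,\nu)|\le\gamma$ for all $x\in X$. Hence $F_W(\nu)\ge K^\ast-2\gamma$.

Let $\mu_0=\mathbf 1_{O\cap T_1}/d$. By (1), with probability greater than $1/2$, the mass of $\mu_0$ is at most $1+\gamma$ and $|K(x,\mu_0)-K(x,\nu)|\le\gamma$ for all $x$. Then $\mu=\mu_0/(1+\gamma)$ is feasible and $|K(x,\mu)-K(x,\nu)|\le2\gamma$. By (3), $V_W(T_1)\ge K^\ast-6\gamma$ with probability greater than $1/2$.

(d) Let $\mu$ be the optimizer, and select each $y$ independently with probability $s\mu(y)$. By (1), with probability at least $1/2$, the selected set $A$ has at most $(1+\gamma)s$ points and $|K(x,\mathbf 1_A/s)-K(x,\mu)|\le\gamma$ for all $x$. Repeat until this happens, then delete or add points to reach the required size. By (3), the sampling and the deletions each cost at most $2\gamma$. Additions cost nothing. ∎

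*Proof of Theorem 2.* Consider the *ideal run*, in which every machine uses $(c,R)$. It coincides with the real run on $\mathcal E$. Let $W^\ast$ win the second race for the scores $\lambda_2v_W$. It too is independent of the partition.

**Most machines list $W^\ast$.** Fix $i$ and put $\zeta_W=\lambda_2(V_W(T_i)-v_W)$. By Lemma 5(b), $\Pr[\zeta_{W'}-\zeta_W\ge z]\le8e^{-z^2/(64\sigma^2)}$ for all $W,W'$ and $z\ge0$. Therefore
$$\mathbb E(e^{\zeta_{W'}-\zeta_W}-1)_+\le8\int_0^\infty e^{z-z^2/(64\sigma^2)}\,dz\le114\,\sigma e^{16\sigma^2}\le\gamma J.$$
Apply Lemma 3(iii) for each value of $T_i$, average, and use Markov's inequality. Machine $i$ fails to list $W^\ast$ with probability at most $\gamma$.

By Lemmas 3(i) and 5(c), $v_{W^\ast}\ge K^\ast-7\gamma$ except with probability $\gamma$. By Lemma 5(b), $V_{W^\ast}(T_i)\ge v_{W^\ast}-\gamma$ except with probability $\gamma$. Call machine $i$ *good* if it lists $W^\ast$ and $V_{W^\ast}(T_i)\ge K^\ast-8\gamma$. The fraction $\beta$ of machines that are not good satisfies $\mathbb E\beta\le3\gamma$.

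**The solution.** Let $A_i$ be the set that machine $i$ reports for $W^\ast$, or its first set if it does not list $W^\ast$. Put $A=\bigcup_iA_i$. For good machines $i$ and $j$, possibly equal, Lemma 5(a) and (d) give $K(\mathbf 1_{A_i}/s,\mathbf 1_{A_j}/s)\ge K^\ast-12\gamma$. Hence, summing over ordered pairs,
$$\sum_{x,y\in A}K(x,y)\ge(ms)^2(K^\ast-12\gamma-2\beta).$$

On $\mathcal E$, every point of $U=A\cup Z$ is reported. Also $(1-5\eta)k\le|A|=ms\le(1-4\eta)k$ and $|Z|\le3\eta k$, so $|U|\le k$. Write $ex(Z)=\sum_{x\in Z}ex(x)$. Discard the pairs inside $Z$ and use the equality case of (2) for the others:
$$\begin{aligned}Div(U)&\ge R(ms)^2(K^\ast-12\gamma-2\beta)-R|Z|^2+|U\setminus Z|\,ex(Z)\\&\ge(1-10\eta)\big(Rk^2K^\ast+k\,ex(Z)\big)-Rk^2(21\gamma+2\beta).\end{aligned}$$
By (2), $\mathrm{OPT}(N)\le Rk^2K^\ast+k\,ex(Z)$. By Lemma 4, $Rk^2\le4\,\mathrm{OPT}(N)/\eta$. So on $\mathcal E$,
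$$Div(U)\ge(1-94\eta-8\beta/\eta)\,\mathrm{OPT}(N).$$
The expected factor is at least $(1-3\eta)(1-94\eta)-24\eta\ge1-\varepsilon$.

**The size.** A machine reports at most $Js+3\eta d\le J\lfloor d\rfloor$ points. Put $z=200\sigma/\gamma$. If $z\le1$ then $J=1$. Otherwise $J\le2ze^{16\sigma^2}\le e^{2z^2}$. Since $\lambda_2=O(\gamma^{-3}\log^2u)$, we have $2z^2\le C\log^4u/d$, which gives the size bound. If $d\ge2C\log^4u$ then $J=1$, so the union of the outputs has at most $k$ points and is itself the best solution it contains. ∎

## 3 HARDNESS WITH A SHARED SEED

**Theorem 6.** *There are absolute constants $\varepsilon_0,c_0>0$ such that the following holds for all sufficiently large $u$. If $m\ge2$, $k\le\sqrt u$ and $d\ge\log^3u$, then on some metric space with $u$ points every seeded $(1-\varepsilon_0)$-approximate core-set has size*
$$k'\ge c_0\,d\exp(c_0\log^4u/d).$$

Our instance has quasi-polynomially many potential solutions, and two machines must often report the same one. If they do, one of them holds at least as many of its points as the other. We choose the input so that whatever a machine picks, the other machine is very likely to hold fewer of its points. Agreement then forces long lists.

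### 3.1 Regression to the Mean

Take $L$ disjoint *cells* of $h$ points each, and let $0<q<1$. The distribution $\mathcal D(q)$ on inputs treats the cells independently. In each cell it draws $n\in\{0,\dots,h\}$ with probability proportional to $q^n$, and puts a uniformly random $n$-subset of the cell into $N$. For a set $Q$ of cells, let $a_i(Q)$ be the number of points of $T_i$ in those cells.

**Lemma 7.** *Let $N\sim\mathcal D(q)$ and $\delta=(1-q)/(1-q+2q/m)$. For machines $i\ne j$ and every set $Q$ of cells,*
$$\Pr[a_j(Q)\ge a_i(Q)\mid T_i]\le\exp\big(-\delta^2a_i(Q)+\delta|Q|\big).$$

*Proof.* The cells remain independent given $T_i$. Put $\theta=1/m$ and $\rho=q(1-\theta)$, and consider a cell in which machine $i$ has $a$ points. The number $p$ of other input points in this cell has conditional law proportional to $\binom{a+p}p\rho^p$ on $0\le p\le h-a$. Each of them lies on machine $j$ independently with probability $\theta/(1-\theta)$.

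Let $b$ be the number that do. Set $w=1/(1-\delta)$ and $\phi=1+(w-1)\theta/(1-\theta)$, so that $\mathbb E[w^b\mid p,T_i]=\phi^p$. With $D=1-q+2q\theta$, direct substitution gives $1-\rho=D(1+\delta)/2$ and $1-\rho\phi=D/2$. Since $\phi^p$ increases with $p$, removing the restriction $p\le h-a$ can only raise its mean. Therefore
$$\mathbb E[w^b\mid T_i]\le\Big(\frac{1-\rho}{1-\rho\phi}\Big)^{a+1}=(1+\delta)^{a+1}.$$
Multiply over the cells of $Q$ and apply Markov's inequality. The probability is at most $(1-\delta)^{a_i(Q)}(1+\delta)^{a_i(Q)+|Q|}$, which implies the claim. ∎

Suppose now that each machine computes a list $\mathcal L_i$ of at most $\Lambda$ sets of cells, and that each $Q\in\mathcal L_i$ has $|Q|\le r$ and $a_i(Q)\ge A$. A set $Q$ on both $\mathcal L_i$ and $\mathcal L_j$ satisfies $a_j(Q)\ge a_i(Q)$ or $a_i(Q)\ge a_j(Q)$. Fix the seed and all private coins. Condition on $T_i$ for the first case and on $T_j$ for the second. A union bound over the corresponding list gives
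$$\Pr[\mathcal L_i\cap\mathcal L_j\ne\emptyset]\le2\Lambda\exp(-\delta^2A+\delta r).\tag{4}$$

### 3.2 Near-cliques in a Random Graph

Let $\xi=10^{-4}$. Fix $\kappa\in(0,1/8)$ with $(1+\xi)(1-H_2(4\kappa))\ge1+17\kappa$, where $H_2$ is the binary entropy. For a graph on $L$ vertices put $\ell=\log_2L$ and $r=\lceil1.98\ell\rceil$. A vertex set is *dense* if it contains at most $\kappa\ell^2$ non-adjacent pairs. A *block* is a dense set of exactly $r$ vertices.

**Lemma 8.** *With probability $1-o(1)$, the random graph $G(L,1/2)$ has the following properties.*

*(a) Every dense set has at most $(2+3\xi)\ell$ vertices.*

*(b) Any two blocks share fewer than $0.1r$ or more than $0.9r$ vertices. Hence sharing more than $0.9r$ vertices is an equivalence relation on blocks.*

*(c) A set of $M\le L^\kappa$ vertices contains blocks from at most $2M/r$ equivalence classes.*

*Proof.* A family of sets *covers* a pair of vertices if one of its members contains both. We first show that the following holds with probability $1-o(1)$.

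> $(\ast)$ If at most $4M/\ell$ dense sets, each of size at most $3\ell$, have a union of size $M\le L^\kappa$, then they cover at most $(1+\xi)M\ell$ pairs.

For given $M$, there are at most $2^{M\ell}$ choices of the union and at most $(M+1)^{3\ell}\le2^{4\kappa\ell^2}$ choices of each set. So there are at most $M2^{(1+16\kappa)M\ell}$ families. Suppose a family covers $P>(1+\xi)M\ell$ pairs. If all its members are dense, at most $4\kappa M\ell\le4\kappa P$ of these pairs are non-adjacent. This has probability at most $2^{-(1-H_2(4\kappa))P}\le2^{-(1+17\kappa)M\ell}$. Since $\sum_{M\ge1}M2^{-\kappa M\ell}=o(1)$, this proves $(\ast)$.

(a) Apply $(\ast)$ to one dense set of size $p\in[\ell,3\ell]$. It gives $p\le2(1+\xi)\ell+1$. Subsets of dense sets are dense, so larger sizes are excluded too.

(b) Two blocks sharing $fr$ vertices have a union of size $(2-f)r$ and cover at least $r^2-r-f^2r^2/2$ pairs. By $(\ast)$, $2-f^2-2/r\le1.011(2-f)$. Hence $f(1-f)<0.09$.

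(c) Otherwise there is a nonempty family of $g$ pairwise inequivalent blocks whose union has size $M\le\min\{gr/2,L^\kappa\}$. Take a minimal such family, and note that $g\ge2$. Removing any block leaves a union of size greater than $(g-1)r/2$. It follows that $g\le4M/\ell$, and that each block has fewer than $r/2$ *private* vertices, meaning vertices in no other block of the family.

Suppose at least $M/4$ vertices are not private. By (b), each of them lies in at least $1.9r-1$ covered pairs. Every other vertex lies in $r-1$. So at least $M(0.6r-1/2)$ pairs are covered.

Suppose instead that at least $3M/4$ vertices are private. A block with $p<r/2$ private vertices has $p(r-p)+\binom p2\ge p(3r/4-1/2)$ pairs with a private endpoint, and no other block covers them. So at least $M(9r/16-1/2)$ pairs are covered.

Both counts exceed $1.1M\ell$, contradicting $(\ast)$. ∎

### 3.3 The Hard Instance

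Let $L=\lfloor\sqrt u\rfloor$, $h=\lceil k/((2-6\xi)\ell)\rceil$, $q=L^{-\xi/h}$ and $\varepsilon_0=\min\{\xi/16,\kappa/128\}$. All $o(1)$ terms below tend to zero as $u\to\infty$, uniformly in $k$ and $m$. We have $(2-7\xi)\ell\le k/h\le2\ell$ and $h/m=\Omega(\log^2u)$.

The cells are the vertices of a graph $G$. Two distinct points are at distance 2 if their cells are adjacent, and at distance 1 otherwise. This is a metric on $Lh\le u$ points. We add unused points, at distance 1 from all others, to reach $u$.

Draw $N\sim\mathcal D(q)$ and, independently, $G\sim G(L,1/2)$. A cell has at least $(1-\xi)h$ input points with probability at least $q^{(1-\xi/2)h}-q^h\ge L^{-\xi}$. So with probability $1-o(1)$ there are at least $L^{1-\xi}/2$ such cells.

The clique number of $G(n,1/2)$ is $(2+o(1))\log_2n$ with probability $1-o(1)$ [4]. Hence these cells contain a clique of size at least $(2-3\xi)\ell$, which holds at least $k$ input points. In that case
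$$\mathrm{OPT}(N)\ge k(k-1)-kh/2=(1-o(1))\,k(k-1).\tag{5}$$
Fix a graph $G$ that satisfies Lemma 8 and for which (5) holds with probability $1-o(1)$ over $N$. Fix one representative block in each equivalence class.

Call a cell *heavy* for machine $i$ if $S_i$ contains at least $h/(2m)$ of its points. Let $\mathcal L_i$ consist of the representatives of those classes that contain a block of cells heavy for $i$.

**Lemma 9.** *Suppose that no machine receives more than $(1+\xi)h/m$ points of any cell, and that $\mathrm{OPT}(\bigcup_iS_i)\ge k(k-1)-4\varepsilon_0k^2$. Then some representative lies in at least $3m/4$ of the lists $\mathcal L_i$.*

*Proof.* Let $S$ be a best solution in $\bigcup_iS_i$. Its diversity equals $|S|(|S|-1)$ minus the number of its pairs at distance 1. So $|S|\ge(1-8\varepsilon_0)k$, and $S$ has at most $4\varepsilon_0k^2$ such pairs. Let $y_v\in[0,1]$ be the fraction of the $h$ points of cell $v$ that lie in $S$. Then
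$$(2-8\xi)\ell\le\sum_vy_v\le2\ell,\qquad\sum_{\{v,w\}\text{ non-adjacent}}y_vy_w\le16\varepsilon_0\ell^2\le\kappa\ell^2/8.$$

We first show that $y$ is nearly integral. Select each cell independently with probability $y'_v=\min\{1,2y_v\}$. By Markov's inequality the selected set is dense with probability at least $1/2$. By Chebyshev's inequality its size is at least $\sum_vy'_v-\xi\ell$ with probability $1-o(1)$. Lemma 8(a) therefore gives $\sum_vy'_v\le(2+4\xi)\ell$, so
$$\sum_v\min\{y_v,1-y_v\}=\sum_v(y'_v-y_v)\le12\xi\ell .$$
The set $Q=\{v:y_v>1/2\}$ is dense. It satisfies $(2-20\xi)\ell\le|Q|\le(2+3\xi)\ell$ and $\sum_{v\in Q}(1-y_v)\le12\xi\ell$.

Let $y_{iv}$ be $m/h$ times the number of points of $S\cap T_i$ in cell $v$. Then $y_{iv}\le1+\xi$, and the average of $y_{iv}$ over $i$ is $y_v$. So the sums $\sum_{v\in Q}(1+\xi-y_{iv})$ have nonnegative terms, and their average over $i$ is at most $15\xi\ell$.

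For at least $3m/4$ machines this sum is at most $60\xi\ell$. For each of them, all but $120\xi\ell$ cells of $Q$ are heavy. Since $(2-140\xi)\ell\ge r$, each has a block of heavy cells inside $Q$. Any two blocks inside $Q$ share at least $2r-|Q|>0.9r$ cells, so all these blocks have the same representative. ∎

*Proof of Theorem 6.* Consider a $(1-\varepsilon_0)$-approximate algorithm of size $k'$. A machine has at most $2mk'/h\le4k'\ell/d$ heavy cells. If $4k'\ell/d>L^\kappa$, then $k'\ge d\,u^{\kappa/3}$, and the theorem follows because $\log^4u/d\le\log u$. Otherwise Lemma 8(c) gives $|\mathcal L_i|\le5k'/d$.

By (5), the nonnegative variable $k(k-1)-\mathrm{OPT}(\bigcup_iS_i)$ has mean at most $(\varepsilon_0+o(1))k^2$. By Markov's inequality and (1), the hypotheses of Lemma 9 hold with probability at least $1/2$. When they hold, a uniformly random pair of distinct machines has intersecting lists with probability at least $1/2$. So some fixed pair $i\ne j$ has $\Pr[\mathcal L_i\cap\mathcal L_j\ne\emptyset]\ge1/4$.

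Every $Q\in\mathcal L_i$ has more than $0.9r$ heavy cells, so $a_i(Q)\ge0.9rh/(2m)\ge d/3$. Also $m(1-q)=\Theta(m\ell/h)=\Theta(\ell^2/d)=o(1)$, so $\delta=\Theta(\ell^2/d)$. In particular $\delta d/3\ge2r$. Now (4) gives
$$\frac14\le\frac{10k'}d\,e^{-\delta^2d/6}=\frac{10k'}d\exp\big(-\Omega(\log^4u/d)\big).\qquad∎$$

### 3.4 Factors Just Above One Half

In a *group metric*, distinct points are at distance 2 if they lie in the same cell and at distance 1 otherwise. Any $k$ points of one cell have the maximum possible diversity $k(k-1)$. If a set $U$ has at most $\varepsilon k$ points in each cell, then
$$\mathrm{OPT}(U)\le\tfrac{1+\varepsilon}2\,k(k-1).\tag{6}$$

**Theorem 10.** *For each $\varepsilon\in(0,1/2)$ there is $c_\varepsilon>0$ such that the following holds for all sufficiently large $u$. If $m\ge16/\varepsilon$, $k\le\sqrt u$ and $d\ge3\log u$, then on some metric space with $u$ points every seeded $(1/2+\varepsilon)$-approximate core-set has size at least $c_\varepsilon d\exp(c_\varepsilon\log^2u/d)$.*

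*Proof.* Take the group metric with $L=\lfloor\sqrt u/2\rfloor$ and $h=2k$, padded as before. Let $N\sim\mathcal D(q)$ with $q=L^{-1/h}$. A cell has at least $k$ input points with probability at least $L^{-1/2}-L^{-1}$, so some cell does with probability $1-o(1)$. By (1), with probability $1-o(1)$ no machine has more than $4d$ points of any cell.

By (6) and the approximation guarantee, some cell has more than $\varepsilon k$ reported points with probability at least $\varepsilon-o(1)$. So with probability at least $\varepsilon/2$, there are at least $\varepsilon m/8\ge2$ machines that each report at least $\varepsilon d/2$ points of one common cell.

Let $\mathcal L_i$ list the single cells of which machine $i$ reports that many points. Then $|\mathcal L_i|\le2k'/(\varepsilon d)$, and some fixed pair of lists intersects with probability at least $\varepsilon^3/256$. Apply (4) with $A=\varepsilon d/2$, $r=1$ and $\delta=\Theta(\log u/d)$. ∎

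## 4 HARDNESS WITHOUT A SEED

**Theorem 11.** *Let $\varepsilon\in(0,1/2)$, and let $X$ be the group metric with $L\ge3/\varepsilon$ cells of $k$ points, so that $u=Lk$. If $m\ge24/\varepsilon^2$ and $k\ge24\varepsilon^{-2}\log u$, then every seedless $(1/2+\varepsilon)$-approximate core-set on $X$ has size greater than $\frac\varepsilon3\,d\,L^{1-\varepsilon}$.*

The partition itself correlates the machines. The next lemma shows that this correlation is too weak to replace a seed.

**Lemma 12.** *Assign each point of $X$ independently to a uniformly random one of the sets $P_1,\dots,P_m$. For all nonnegative functions $f_1,\dots,f_m$,*
$$\mathbb E\prod_if_i(P_i)\le\prod_i\big(\mathbb Ef_i(P_i)^2\big)^{1/2}.$$

*Proof.* Carlen, Lieb and Loss [7] proved that $\mathbb E\prod_ig_i(\pi(i))\le\prod_i(\mathbb Eg_i(\pi(i))^2)^{1/2}$ for a uniformly random permutation $\pi$ of $\{1,\dots,m\}$ and all nonnegative $g_i$. Assigning a point to the set with index $\pi^{-1}(1)$ gives the case $|X|=1$.

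In general, condition on the assignment of all points but one and apply this case. It replaces each $f_i$ by its conditional $L_2$ norm, which depends only on the remaining points of $P_i$. Induction completes the proof. ∎

*Proof of Theorem 11.* Suppose $k'\le\frac\varepsilon3dL^{1-\varepsilon}$. For a probability vector $z\in\mathbb R^L$, let the input $N_z$ contain each point of cell $v$ independently with probability $z_v/\max_wz_w$. Some cell is always complete, so $\mathrm{OPT}(N_z)=k(k-1)$. Let $p_v(z)$ be the expected number of reported points in cell $v$. This function is continuous in $z$ and vanishes when $z_v=0$.

The Knaster–Kuratowski–Mazurkiewicz theorem [18] states that closed subsets $\Gamma_1,\dots,\Gamma_L$ of the simplex have a common point, provided that every $z$ lies in some $\Gamma_v$ with $z_v>0$. The sets $\Gamma_v=\{z:p_v(z)=\max_wp_w(z)\}$ meet this condition. At a common point $z$ all the $p_v$ are equal, so
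$$p_v(z)\le mk'/L\le\tfrac\varepsilon3\,kL^{-\varepsilon}\quad\text{for every }v.$$

Fix this $z$ and a cell $v$. Let $B=\varepsilon^2k/4$, and let $Y_i$ be the number of points of $S_i$ in cell $v$, capped at $B$. Generate the partition as $T_i=P_i\cap N_z$, with $P_i$ as in Lemma 12. Since there is no seed, the $Y_i$ are independent given $P_1,\dots,P_m$, and the conditional law of $Y_i$ depends only on $P_i$.

Choose $a$ with $e^{2aB}=3L^\varepsilon$. Apply Lemma 12 to $f_i=\mathbb E[e^{aY_i}\mid P_i]$. Jensen's inequality and the bound $e^{2aY_i}\le1+Y_ie^{2aB}/B$ then give
$$\mathbb Ee^{a\sum_iY_i}\le\prod_i\big(\mathbb Ee^{2aY_i}\big)^{1/2}\le\exp\Big(\frac{p_v(z)\,e^{2aB}}{2B}\Big)\le e^{\varepsilon k/(2B)}.$$
Since $\varepsilon k/(2B)=2/\varepsilon$, Markov's inequality gives
$$\Pr\Big[\sum_iY_i\ge\varepsilon k\Big]\le\Big(\frac e{3L^\varepsilon}\Big)^{2/\varepsilon}\le L^{-2}.$$

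We have $B\ge6d$ and $B\ge6\log u$. By (1), the probability that the cap affects any machine and cell is at most $mL2^{-B}\le1/L$. So with probability at least $1-2/L$, no cell has more than $\varepsilon k$ reported points. By (6), the expected factor is at most $(1+\varepsilon)/2+1/L<1/2+\varepsilon$. Some fixed input in the support of $N_z$ therefore violates the guarantee. ∎

This also nearly determines the length of the seed when $k=u^{o(1)}$.

**Corollary 13.** *Under the hypotheses of Theorem 11, a $(1/2+\varepsilon)$-approximate core-set of size at most $k/m$ needs a seed of at least $(1-\varepsilon)\log_2(u/k)-\log_2(3/\varepsilon)$ bits. Conversely, on any $X$, every seeded algorithm can be converted non-constructively into one of the same size with a seed of $\lceil\log_2(u/\varepsilon^2)\rceil$ bits, losing at most $\varepsilon$ in the factor.*

*Proof.* Reporting the outputs for all values of a $b$-bit seed gives a seedless algorithm of size $2^bk'$ whose factor is no worse. Theorem 11 then gives the first claim.

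The second is Newman's argument [23]. Draw $2^b\ge u/\varepsilon^2$ independent seeds. For a fixed input, Hoeffding's inequality shows that their average factor falls more than $\varepsilon$ below its mean with probability at most $e^{-2u}$. There are at most $2^u$ inputs, so one table of seeds works for all of them. The new seed is an index into this table. ∎
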